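\documentclass[onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{ex}{\sc Example}
\newenvironment{example}{\begin{ex}\rm}{\hspace*{\fill}$\Diamond$\end{ex}}
\newcommand{\nxt}{\operatorname{next}}
\newcommand{\trim}{\operatorname{trim}}

\begin{document}

\title{Huffman with Gaps:\\ Optimal Prefix Codes under Individual Length Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider prefix codes of minimal expected length in which each of $n$ source
words has its own arbitrary list of permitted code-word lengths. Let $g$ be the
largest gap between consecutive elements of a list. For a fixed code alphabet of
$D$ letters we find an optimal code in $D^{g+O(\sqrt g)}n^3$ arithmetic steps. The
method extends to an integer program with nondecreasing, nearly convex costs.
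When $g$ is part of the input and the probabilities are written in binary, the
problem is NP-complete, and under the Strong Exponential Time Hypothesis the base
$D$ cannot be lowered. This classifies all shift-invariant families of
restrictions, when unrestricted words are also allowed. Bounded gaps give cubic
time. Unbounded gaps exclude polynomial time, unless SAT has polynomial-size
circuits for infinitely many input lengths.
\end{abstract}

\section{Introduction}

Let $X$ be a random source that emits the word $x_i$ with probability $p_i>0$,
for $i\in I=\{1,\ldots,n\}$ and $n\geq 2$. Code words are strings over an
alphabet of $D\geq 2$ letters, and $D$ is a constant throughout. By Kraft's
theorem \cite{Kr49}, a prefix code with code-word lengths $l_1,\ldots,l_n$ exists
if and only if
\begin{equation}\label{eq.kraft}
\sum_{i\in I}D^{-l_i}\leq 1 .
\end{equation}
The least possible expected length $\sum_i p_il_i$ lies within one letter of the
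entropy \cite{Sh48}, and Huffman's algorithm \cite{Hu52} attains it.

Lotker and Vit\'anyi \cite{LV06} raised the general question of restricting the
length of each code word individually, with the design of instruction sets as one
motivation. They solved the case of equality restrictions, which they had first
suspected to be NP-hard, in $O(n^3)$ steps. Other restrictions are just as
natural. A given word may have to avoid a given length, or an operation code
together with its operand fields may have to fill a whole number of bytes. Such
restrictions leave holes in the set of permitted lengths. They destroy both
properties on which the known exact methods rest: the lengths are no longer
ordered like the probabilities, and the cost of a word is no longer convex.

We treat the question in full generality. Every word $x_i$ comes with a
{\em list} $S_i$, a nonempty set of positive integers, and a prefix code is
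{\em admissible} if $l_i\in S_i$ for all $i$. We want an admissible code of
minimal expected length. A word is {\em free} if all lengths are permitted for
it. A {\em gap} of a set of integers is the difference between two consecutive
elements, and $g$ denotes the largest gap of any list, with $g=1$ if all lists
are singletons. Equality restrictions and upper and lower bounds have $g=1$.
Forbidding one length per word gives $g\leq 2$, and byte alignment gives $g=8$.
We prove the following.
\begin{itemize}
\item An optimal admissible code can be found in $D^{g+O(\sqrt g)}n^3$ steps
(Theorem~\ref{th.code}). So the cubic bound of \cite{LV06} holds for arbitrary
lists with bounded gaps, and the time remains polynomial for $g=O(\log n)$. This
is a special case of a result on integer programs with nondecreasing costs under
the constraint \eqref{eq.kraft} (Theorem~\ref{th.ip}).
\item If $g$ is part of the input, the problem is NP-complete, even if every word
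is free or has a list $\{c_i,c_i+g\}$. Under the Strong Exponential Time
Hypothesis it cannot be solved in time $(D-\epsilon)^g$ times a polynomial
(Corollary~\ref{cor.seth}).
\item Fix any family of sets, and let every word be free or restricted to a shift
of a member. The problem takes polynomial time if the gaps of the family are
bounded. Otherwise it does not, unless SAT has polynomial-size circuits for
infinitely many input lengths (Theorem~\ref{th.dich}).
\end{itemize}
The algorithm rests on the fact that some optimal code is nearly sorted, with a
bound on the {\em total} amount by which words overshoot their level. The lower
bound uses a gap of size $g$ as a register of almost $g$ digits, which is handed
from one band of levels of the code tree to the next, and on which the free words
compute.

A {\em step} is an arithmetic operation or comparison on costs, or an ordinary
operation on indices. In statements about hardness, the probabilities are
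rationals written in binary, and all lists are cut off at a common length and
written as bit vectors. Long probabilities are necessary there. Our problem is a
multiple-choice knapsack problem, so for frequencies written in unary the
standard dynamic program over the total cost is polynomial \cite{KPP04}. The
number of steps of our algorithm is bounded independently of the probabilities.

{\bf Related Work:}
A common upper bound on the lengths is handled by the coin collector's algorithm
of Larmore and Hirschberg \cite{LH90}, and for binary codes now in $O(n\log n)$
time \cite{CL26}. For common upper and lower bounds see \cite{Ba07}. Baer
\cite{Ba08} solved in polynomial time the case in which all words share one
arbitrary list, and \cite{GXY08} gives a faster algorithm. Nonconvex penalties
common to all words are treated in \cite{Ba08,BGSS20}. In all these cases an
optimal code is sorted by probability. Closest to our work is that of Fujiwara
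and Jacobs \cite{FJ14}, who give each leaf of a full tree its own cost function.
They solve the nondecreasing convex case in polynomial time. This corresponds to
$g=1$, where we claim no improvement. They also prove NP-hardness for costs that
need not be monotone. The complexity for nondecreasing costs is recorded as open
in \cite{FSY22}, and Corollary~\ref{cor.fj} answers this as a by-product.

We borrow several techniques. Dynamic programming over the words placed so far
and the room left in the tree is standard \cite{GR98,Ba08,GXY08}. So is the
packing of many equations into one subset sum instance \cite{Ka72}. Carrying a
truth assignment past the clauses through a narrow interface is the scheme of
\cite{LMS18}. Tight conditional bounds for subset sum with arbitrary numbers are
given in \cite{ABHS22}; the numbers available to us are only $D-1$ and $D^g-1$
times powers of $D$. A classification by gaps is known for factors of graphs with
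degree lists \cite{Co88}, where bounded gaps already suffice for NP-hardness.

\section{Noiseless Coding under List Restrictions}

We begin with the counterpart of the entropy bound, which is the usual Lagrangian
bound for knapsack problems \cite{KPP04}. For $\lambda>0$ put
\[
H_\lambda=\sum_{i\in I}\min_{l\in S_i}\bigl(p_il+\lambda D^{-l}\bigr)-\lambda .
\]
If $l$ ranged over the reals and $\lambda=1/\ln D$, this would be the $D$-ary
entropy of $X$. Call a length {\em preferred} for $x_i$ if it attains the $i$th
minimum. For any lengths we have
\[
\sum_{i\in I}p_il_i=\sum_{i\in I}\bigl(p_il_i+\lambda D^{-l_i}\bigr)-\lambda
+\lambda\Bigl(1-\sum_{i\in I}D^{-l_i}\Bigr),
\]
which proves the following.

\begin{lemma}\label{lem.bound}
Every admissible code has expected length at least $H_\lambda$. Equality holds if
and only if all its lengths are preferred and \eqref{eq.kraft} is an equality.
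\end{lemma}

The preferred lengths can be steered by the probabilities. For integers $a<b$ let
\[
\mu(a,b)=\frac{D^{-a}-D^{-b}}{b-a}.
\]
The function $l\mapsto\mu(a,b)\,l+D^{-l}$ is strictly convex and has the same
value at $a$ and at $b$. It is therefore smaller between these points and larger
outside them. This gives:

\begin{lemma}\label{lem.steer}
If $a<b$ are consecutive elements of $S_i$ and $p_i=\lambda\mu(a,b)$, then the
preferred lengths of $x_i$ are exactly $a$ and $b$. If $a\in S_i$ and
$p_i=\lambda\mu(a-1,a+1)$, then $a$ is the only preferred length of $x_i$.
\end{lemma}

In Section~\ref{sec.hard} we show that it is already hard to decide whether the
bound $H_\lambda$ is attained.

\begin{example}
Let $D=2$, let the probabilities be $(0.7,0.2,0.1)$, and impose only $l_2\neq2$.
Without the restriction the optimum is $1.3$. For $\lambda=16/15$ the preferred
lengths are $1$ for $x_1$, both $1$ and $3$ for $x_2$, and $3$ for $x_3$, and
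$H_\lambda=4/3$. The preferred lengths give Kraft sums $9/8$ and $3/4$, so the
bound is not attained. An optimal admissible code is $0,110,10$, with expected
length $1.5$. Its tree is not full, and the least probable word does not have the
longest code word.
\end{example}

\section{Optimal Code under List Restrictions}

We first replace the lists by cost functions. Then we show that some optimal
solution is nearly sorted, and search the nearly sorted solutions by dynamic
programming.

\subsection{An Integer Program}

Let $0\leq b_i\leq L$ be integers, and let $f_i:\{0,\ldots,b_i\}\to\mathbb{R}$ be
nondecreasing ($i\in I$). Let $Q\in(0,n]$ be a multiple of $D^{-L}$, given by its
digits. Consider the integer program
\begin{equation}\label{eq.ip}
\text{minimize }\sum_{i\in I}f_i(l_i)\quad\text{subject to}\quad
\sum_{i\in I}D^{-l_i}\leq Q,\quad l_i\in\{0,\ldots,b_i\}.
\end{equation}
For an integer $d\geq0$, we say that it has {\em lag at most $d$} if there are
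nondecreasing convex functions $\varphi_i$ on $\{0,\ldots,b_i\}$ with
\begin{equation}\label{eq.lag}
\varphi_i(l)\leq f_i(l)\quad(0\leq l\leq b_i),\qquad
f_i(l)\leq\varphi_i(l+d)\quad(0\leq l\leq b_i-d).
\end{equation}
The lag measures the horizontal distance from convexity. The least $d$ is
obtained by taking for $\varphi_i$ the greatest convex minorant of $f_i$. It is
$0$ for convex costs and never exceeds $L$. For instance, the cost
$p_i\lceil(l+c_i)/8\rceil$ of fetching an instruction with $c_i$ operand bits in
whole bytes has lag at most $7$. The differences $\varphi_i(l+1)-\varphi_i(l)$
are the {\em slopes} of $\varphi_i$.

For the coding problem, write $\nxt_i(l)=\min\{s\in S_i:s\geq l\}$. We access a
list only through those values $\nxt_i(0),\ldots,\nxt_i(n-1)$ that exist, so
lists may be infinite.

\begin{lemma}\label{lem.ip}
Put $Q=1$, $L=n-1$, $b_i=\min\{n-1,\sup S_i\}$ and $f_i(l)=p_i\nxt_i(l)$. Then
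\eqref{eq.ip} is feasible if and only if an admissible code exists. If $(l_i)$ is
an optimal solution, then $(\nxt_i(l_i))$ are the lengths of an optimal
admissible code. The program has lag at most $g-1$, with all slopes of
$\varphi_i$ in $\{0,p_i\}$.
\end{lemma}
\begin{proof}
If $(l_i)$ is feasible, then the lengths $\nxt_i(l_i)\geq l_i$ satisfy
\eqref{eq.kraft} and give an admissible code of the same cost. Conversely, take
the tree of an admissible code with lengths $s_i$, and contract every node with a
single child. At most $n-1$ internal nodes remain, so the new depths satisfy
$l_i\leq\min\{s_i,n-1\}\leq b_i$. They are feasible, and $f_i(l_i)\leq p_is_i$.

For the lag, let $a_i=\min S_i$ and $\varphi_i(l)=p_i\max\{l,a_i\}$. If
$l\leq a_i$ then $\nxt_i(l)=a_i$. If $a_i<l\leq b_i$ then $S_i$ has an element
below $l$, so $l\leq\nxt_i(l)\leq l+g-1$. This gives \eqref{eq.lag} with $d=g-1$.
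\end{proof}

\subsection{Reduction to Nearly Sorted Solutions}

Fix a program \eqref{eq.ip} and functions $\varphi_i$ satisfying \eqref{eq.lag}.
For an integer $h\geq0$, the {\em price} of $i$ at level $h$ is
\[
\sigma_i(h)=
\begin{cases}
\varphi_i(h+d+1)-\varphi_i(h+d)&\text{if }h+d+1\leq b_i,\\
\infty&\text{otherwise.}
\end{cases}
\]
Prices are nonnegative and nondecreasing in $h$. By \eqref{eq.lag} and convexity,
they bound the loss from lengthening a word and the gain from shortening one:
\begin{align}
f_i(h+1)-f_i(h)&\leq\varphi_i(h+d+1)-\varphi_i(h)\leq(d+1)\,\sigma_i(h)
&&\text{if }\sigma_i(h)<\infty,\label{eq.loss}\\
f_i(v)-f_i(u)&\geq\varphi_i(v)-\varphi_i(u+d)\geq(v-u-d)\,\sigma_i(u)
&&\text{if }u+d<v\leq b_i.\label{eq.gain}
\end{align}
Let $T=\{\sigma_i(h):i\in I,\ 0\leq h\leq L\}$ and $\tau=|T|$. Since
$\sigma_i(L)=\infty$, we have $\infty\in T$ and $\tau\leq nL+1$. For $t\in T$
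define
\[
A(h,t)=\{j\in I:\sigma_j(h)\geq t\}.
\]
This set grows when $h$ increases or $t$ decreases, and $A(L,t)=I$. Finally, put
\[
w=d+1+\lceil\log_D(d+1)\rceil,
\]
and write $z^+=\max\{z,0\}$.

\begin{lemma}\label{lem.sorted}
If \eqref{eq.ip} is feasible, then there are an optimal solution $(l_i)$ and
elements $t_0\geq t_1\geq\cdots\geq t_L$ of $T$ such that, for $0\leq h\leq L$,
\begin{enumerate}
\item[(i)] $l_j>h$ for every $j\notin A(h,t_h)$;
\item[(ii)] $\sum_{j\in A(h,t_h)}(l_j-h-w)^+\leq d$.
\end{enumerate}
\end{lemma}
\begin{proof}
Among the optimal solutions choose one that minimizes $\sum_il_i^2$. Let
\[
t_h=\min\{\sigma_i(l_i):l_i\leq h\},
\]
where the minimum of the empty set is $\infty$. This sequence is nonincreasing.
If $l_j\leq h$ then $\sigma_j(h)\geq\sigma_j(l_j)\geq t_h$, which proves (i).

Suppose that (ii) fails for some $h$, and put
$u=h+w-d=h+1+\lceil\log_D(d+1)\rceil$. The terms of the sum are integers. Hence
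there is a nonempty $J\subseteq A(h,t_h)$ with $|J|\leq d+1$ such that $l_j>u+d$
for all $j\in J$, and
\[
\sum_{j\in J}(l_j-u-d)\geq d+1 .
\]
For $j\in J$ we have $b_j\geq l_j\geq u+d+1$, so that
$t_h\leq\sigma_j(h)\leq\sigma_j(u)<\infty$. Thus $t_h$ is finite, and
$t_h=\sigma_i(l_i)$ for some $i$ with $l_i\leq h$. This $i$ is not in $J$, and
$l_i<b_i$ because its price is finite.

Now increase $l_i$ by one, and decrease $l_j$ to $u$ for every $j\in J$. The
first change lowers the Kraft sum by at least $D^{-h-1}$. The others raise it by
at most $(d+1)D^{-u}\leq D^{-h-1}$. So the new solution is feasible. The first
change costs at most $(d+1)t_h$ by \eqref{eq.loss}, and the others save at least
$(d+1)t_h$ by \eqref{eq.gain}. So the new solution is optimal. But $l_i^2$ has
grown by at most $2h+1$, while each $l_j^2$ with $j\in J$ has dropped by at least
$2u+1>2h+1$. This contradicts the choice of the solution.
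\end{proof}

\subsection{Dynamic Programming Solution}

Form a directed grid with nodes $(h,t)$, for $0\leq h\leq L$ and $t\in T$. It has
an edge from $(h-1,t)$ to $(h,t)$, and an edge from $(h,t)$ to $(h,t')$ if $t'$
is the next smaller element of $T$. Add a start node $o$, with $A(o)=\emptyset$,
and an edge from $o$ to $(0,\infty)$. The end node is $(L,\min T)$. An edge from
a node $\alpha$ to $(h,t)$ has {\em level} $h$ and {\em label}
$A(h,t)\setminus A(\alpha)$. Along every path from start to end the levels do not
decrease, and the labels partition $I$.

We walk through the grid, and on an edge of level $h$ we give each $j$ in its
label a length with
\begin{equation}\label{eq.window}
h\leq l_j\leq\min\{b_j,\,h+w+d\}.
\end{equation}
The current node tells which lengths have been assigned. Beyond that we need to
remember only the {\em room} $r=Q-\sum D^{-l_j}$, where the sum is over the
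assigned lengths. A room of at least $nD^{-h}$ suffices for all later choices,
and we then record it as $\infty$.

The window \eqref{eq.window} alone would leave about $nD^{2d}$ values of the
room. Part (ii) of Lemma~\ref{lem.sorted} halves the exponent. Let $E$ be the set
of all sums $D^{-e_1}+\cdots+D^{-e_k}$, where $k\geq0$ and $e_1,\ldots,e_k$ are
positive integers with $e_1+\cdots+e_k\leq d$. A positive integer $m$ has fewer
than $\exp(\pi\sqrt{2m/3})$ partitions \cite[Theorem 14.5]{Ap76}, so
$|E|\leq(d+1)\exp(\pi\sqrt{2d/3})$. Put
\[
R_h=\bigl\{r:\ 0\leq r<nD^{-h},\ \ (Q-r)D^{h+w}\in\mathbb{Z}+E\bigr\}.
\]
Each element of $E$ accounts for $nD^w$ values of $r$. Therefore
\begin{equation}\label{eq.size}
|R_h|\leq nD^w|E|\leq n\,D^{d+2}(d+1)^2\exp\bigl(\pi\sqrt{2d/3}\bigr).
\end{equation}

A {\em table} is a set of pairs $(r,y)$, consisting of a room and a cost. The
operation $\trim_h$ does three things to a table. It replaces every room
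$r\geq nD^{-h}$ by $\infty$, it deletes the pairs whose room is not in
$R_h\cup\{\infty\}$, and for each remaining room it keeps one cheapest pair.
Subtracting a number from $\infty$ gives $\infty$. Every pair carries a pointer
to the pair and the choice from which it arose.

\subsection*{Algorithm A}
{\bf Input:} The budget $Q$, the tabulated functions $f_i$ and $\varphi_i$, and
an integer $d$ satisfying \eqref{eq.lag}.
\begin{tabbing}
{\bf Step 1:} \= \quad\ \= \quad\ \= \quad\ \= \kill
{\bf Step 1:} \> Compute the prices, the sorted set $T$, the labels, and $E$.\\
{\bf Step 2:} \> Set $F[o]:=\{(Q,0)\}$, and $F[h,t]:=\emptyset$ for all other nodes.\\
{\bf Step 3:} \> {\bf for} $h:=0,\ldots,L$, and for each $t\in T$ in decreasing order, {\bf do}\\
\>\> {\bf for} each edge from a node $\alpha$ to $(h,t)$ {\bf do}\\
\>\>\> $F':=\trim_h(F[\alpha])$;\\
\>\>\> {\bf for} each $j$ in the label of the edge {\bf do}\\
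\>\>\>\> $F':=\trim_h\{(r-D^{-l_j},\,y+f_j(l_j)):(r,y)\in F',\ l_j\text{ as in \eqref{eq.window}}\}$;\\
\>\>\> $F[h,t]:=\trim_h(F[h,t]\cup F')$.\\
{\bf Step 4:} \> If $F[L,\min T]$ is empty, report that there is no solution.\\
\> Otherwise follow the pointers back from its cheapest pair, and output the lengths.
\end{tabbing}
{\bf end of Algorithm}

\begin{theorem}\label{th.ip}
Given a program \eqref{eq.ip} with nondecreasing costs, and functions $\varphi_i$
showing that its lag is at most $d$, Algorithm A finds an optimal solution, or
reports correctly that there is no solution, in
\[
O\bigl(D^{d+C\sqrt d}\;n\,(n+L)(n+\tau)\bigr)
\]
steps. Here $C$ is a constant and $\tau\leq nL+1$ is the number of distinct
prices.
\end{theorem}
\begin{proof}
We first show that every pair in the final table comes from a feasible solution.
Its pointers describe a path from start to end, so every index receives exactly
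one length, and the recorded cost is the cost of these lengths. If the room was
never replaced by $\infty$, then the final room is the true one, and it is
nonnegative. Otherwise, let the first replacement occur at level $h$. At that
moment the true room was at least $nD^{-h}$. At most $n$ lengths are assigned
later, each of them at least $h$, so the budget is respected.

Next we show that the optimum is found if the program is feasible. Take $(l_i)$
and $(t_h)$ from Lemma~\ref{lem.sorted}, and consider the path through
\[
o,\ (0,\infty),\ (0,t_0),\ (1,t_0),\ (1,t_1),\ \ldots,\ (L,t_{L-1}),\ (L,t_L),\
(L,\min T).
\]
An index $j$ in the label of an edge of level $h$ on this path belongs to
$A(h,t_h)$, so $l_j\leq h+w+d$ by (ii). If $h\geq1$, it does not belong to
$A(h-1,t_{h-1})$, so $l_j\geq h$ by (i). Thus the optimal lengths satisfy
\eqref{eq.window} along the path. Make these choices. At any moment on level $h$,
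the set $J$ of assigned indices is contained in $A(h,t_h)$. The true room $r$ is
nonnegative, and
\[
(Q-r)D^{h+w}=\sum_{j\in J,\ l_j\leq h+w}D^{h+w-l_j}
+\sum_{j\in J,\ l_j>h+w}D^{-(l_j-h-w)} .
\]
The first sum is an integer, and the second lies in $E$ by (ii). So the room
recorded for these choices always lies in $R_h\cup\{\infty\}$. The next recorded
room depends only on the present one, the level, and the choice made. By
induction along the path, each table therefore contains a pair with this recorded
room and with cost at most $\sum_{j\in J}f_j(l_j)$. At the end node $J=I$, and
correctness follows.

It remains to count steps. Apart from listing $E$, Step 1 takes
$O(n(L+1)\tau)$ steps. The grid has at most $2(L+1)\tau$ edges. For fixed $t$ the
edges from $(h-1,t)$ to $(h,t)$ have disjoint labels, and for fixed $h$ so do the
edges from $(h,t)$ to $(h,t')$. The labels thus have total size at most
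$n+n\tau+n(L+1)$, and there are $O((n+L)(n+\tau))$ trimmings. Each handles
$O((d+1)\,nD^w|E|)$ pairs.

To handle a pair, note that at level $h$ all assigned lengths are at most
$h+w+d$. A finite room is therefore determined by the integer
$z=\lfloor rD^{h+w+d}\rfloor$, which has $O(d+\log n)$ digits. Assigning a length
subtracts a power of $D$ from $z$. Passing to the next level multiplies $z$ by
$D$ and adds a digit of $Q$. We have $r\in R_h$ if and only if
$0\leq z<nD^{w+d}$ and $\lfloor QD^{h+w+d}\rfloor-z$ is congruent modulo $D^d$ to
an element of $D^dE$. We look up this residue in a precomputed trie. Its number
in the trie and $\lfloor z/D^d\rfloor$ together address an array of size
$nD^w|E|$. So a pair takes $(d+1)^{O(1)}$ steps, and \eqref{eq.size} gives the
stated bound.
\end{proof}

\begin{theorem}\label{th.code}
Given $n$ source words with arbitrary probabilities and arbitrary lists whose
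gaps are at most $g$, the lengths of an optimal admissible prefix code can be
found, or no admissible code shown to exist, in $D^{g+O(\sqrt g)}n^3$ steps.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th.ip} to the program of Lemma~\ref{lem.ip}. There $d=g-1$ and
$L=n-1$. Moreover $T\subseteq\{0,p_1,\ldots,p_n,\infty\}$, so $\tau\leq n+2$.
\end{proof}

Every cost in a table is a sum of at most $n$ values $f_i(l)$. For rational
probabilities the bit complexity is therefore $D^{g+O(\sqrt g)}$ times a
polynomial in the size of the input.

\section{Hardness under Large Gaps}\label{sec.hard}

We show that free words, together with words that have a gap of one given size
$g$, can encode satisfiability with $(1-o(1))\,g\log_2D$ variables. The reduction
passes through a simple nondeterministic machine with one register.

\subsection{Register Programs}

For a finite multiset $U$ of numbers, let $\Sigma(U)$ be the set of sums of its
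submultisets, including $0$. Fix a {\em width} $W$. A {\em round} is a tuple
$(U,u,V,v)$, where $U$ and $V$ are multisets of numbers from $\{1,D,D^2,\ldots\}$
and $u,v$ are integers. We require that
\begin{equation}\label{eq.small}
u,\quad v,\quad\max\Sigma(U),\quad(D-1)\max\Sigma(V)\quad
\text{all lie in }[0,D^{W+1}].
\end{equation}
The round can take the integer $Y$ to the integer $Y'$ if
\[
Y'+u\in\Sigma(U)\qquad\text{and}\qquad Y'-Y+v\in(D-1)\Sigma(V).
\]
A {\em program} is a sequence of rounds $(U_r,u_r,V_r,v_r)$, $1\leq r\leq m$,
with $U_m=\emptyset$ and $u_m=0$. It {\em accepts} if there are integers
$Y_0=0,Y_1,\ldots,Y_m$ such that round $r$ can take $Y_{r-1}$ to $Y_r$ for every
$r$.

We use five kinds of rounds. All of them keep the register in $[0,D^W)$, and we
view it as a string of $W$ digits in base $D$, numbered from $0$. Let $\Delta$
consist of $D-1$ copies of each of $1,D,\ldots,D^{W-1}$, so that
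$\Sigma(\Delta)=\{0,\ldots,D^W-1\}$.
\begin{itemize}
\item {\em Load} is $(\Delta,0,\Delta,0)$. It can take $0$ to exactly the
multiples of $D-1$ in $[0,D^W)$.

\item {\em Unload} is $(\emptyset,0,\Delta,(D-1)(D^W-1))$. It takes each of these
multiples to $0$.

\item {\em Raise digit $e$} is $(\Delta,0,\{D^e\},0)$. If digit $e$ is $0$, the
round can leave it or turn it into $D-1$, and it changes nothing else.

\item {\em Clear digit $e$} is $(\Delta',0,\{D^e\},(D-1)D^e)$, where $\Delta'$ is
$\Delta$ without the copies of $D^e$. Here $Y'$ is $Y$ or $Y-(D-1)D^e$, and it
must be nonnegative with digit $e$ equal to $0$. The subtraction increases digit
$e$ by one modulo $D$. So the round is possible exactly if that digit is $0$ or
$D-1$. It then sets the digit to $0$ and changes nothing else.

\item {\em Forbid the value $z$ in digits $e,\ldots,e+k-1$}, where $k\geq1$,
$e+k\leq W$ and $0\leq z<D^k$. We take $V=\emptyset$ and $v=0$, so that $Y'=Y$,
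and we take $u=(D^k-1-z)D^e$. The multiset $U$ contains $2(D-1)$ copies of $D^y$
for $e\leq y\leq e+k-2$, and $D-2$ copies of $D^{e+k-1}$. The sums of these
numbers are exactly $D^e$ times the elements of
\[
\{0,\ldots,2D^{k-1}-2\}+D^{k-1}\{0,\ldots,D-2\}=\{0,\ldots,D^k-2\}.
\]
In addition, $U$ contains $D-1$ copies of $D^y$ for every other
$y\in\{0,\ldots,W\}$. Hence $\Sigma(U)$ consists of the integers in $[0,D^{W+1})$
whose digits $e,\ldots,e+k-1$ are not all $D-1$. Since $Y+u<D^{W+1}$, the round
is possible exactly if these digits of $Y$ do not spell $z$.
\end{itemize}
All five kinds satisfy \eqref{eq.small}, and their multisets have $O(W)$
elements.

\begin{lemma}\label{lem.program}
There is a function $W(N)=(1+o(1))N/\log_2D$ such that from a CNF formula with
$N\geq2$ variables one can compute, in polynomial time, a program of width $W(N)$
that accepts if and only if the formula is satisfiable.
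\end{lemma}
\begin{proof}
Let $k=\lceil\log_2N\rceil$ and $\nu=\lfloor k\log_2D\rfloor$. Divide the
variables into $q=\lceil N/\nu\rceil$ groups of at most $\nu$. Each group is
represented by a {\em block} of $k$ digits. The lowest bits of the value of the
block give the truth values, and every assignment to the group occurs since
$D^k\geq2^\nu$. From the least significant end, the register consists of
\[
\text{a spare digit, flag $0$, block $1$, flag $1$, \ldots, block $q$, flag $q$,}
\]
where each flag is one digit. So $W(N)=q(k+1)+2=(1+o(1))N/\log_2D$.

The program begins with Load and ends with Unload. In between it does the
following for each clause.
\begin{enumerate}
\item Clear flags $0,\ldots,q$, and then raise flags $1,\ldots,q$.
\item Forbid the value $0$ in flag $q$.
\item For $b=1,\ldots,q$, consider the $k+2$ consecutive digits of flag $b-1$,
block $b$ and flag $b$. Forbid every value in which flag $b-1$ is zero, flag $b$
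is nonzero, and block $b$ makes no literal of the clause true.
\end{enumerate}
This takes $O(qD^{k+2})=N^{O(1)}$ rounds per clause.

In an accepting run the blocks do not change between Load and Unload, so they
define one truth assignment. When a clause is tested, flag $0$ is zero and flag
$q$ is not. Hence for some $b$ flag $b-1$ is zero and flag $b$ is not, and then
block $b$ satisfies the clause.

Conversely, given a satisfying assignment, load it with all flags zero, choosing
the spare digit so that the register is a multiple of $D-1$. For each clause pick
a block $b$ that satisfies it, and turn exactly the flags $b,\ldots,q$ into
$D-1$. No forbidden value occurs. The register remains a multiple of $D-1$, so it
can be unloaded.
\end{proof}

\subsection{Reduction to Coding}

Take a program of width $W$ with $m$ rounds, and an integer $g\geq W+3$. Put
$G=D^g$. For each round $r$ we create an {\em item} $(G-1)G^r\xi$ for every
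$\xi\in U_r$, and an item $(D-1)G^r\xi$ for every $\xi\in V_r$, with
multiplicities. The {\em target} is
\[
K=\sum_{r=1}^mG^r\bigl((G-1)u_r+v_r\bigr).
\]

\begin{lemma}\label{lem.sum}
Some submultiset of the items has sum $K$ if and only if the program accepts.
\end{lemma}
\begin{proof}
A choice of items amounts to a choice of $\alpha_r\in\Sigma(U_r)$ and
$\beta_r\in(D-1)\Sigma(V_r)$ for all $r$. Put $Y_r=\alpha_r-u_r$ and $Y_0=0$, and
note that $Y_m=0$. The sum of the chosen items, minus $K$, equals
\[
\sum_{r=1}^mG^r\bigl((G-1)Y_r+\beta_r-v_r\bigr)=\sum_{r=1}^mG^r\delta_r,
\qquad\text{where }\delta_r=Y_{r-1}-Y_r+\beta_r-v_r .
\]
By \eqref{eq.small} we have $|\delta_r|\leq3D^{W+1}<G$. So this expression
vanishes only if every $\delta_r$ does, since otherwise the first nonzero
$\delta_r$ would be divisible by $G$. A choice with all $\delta_r=0$ is the same
thing as an accepting run.
\end{proof}

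\begin{theorem}\label{th.hard}
There is a function $g_0(N)=(1+o(1))N/\log_2D$ with the following property. From
a CNF formula $\Phi$ with $N\geq2$ variables and an integer $g\geq g_0(N)$ one
can compute, in time polynomial in $g$ and the size of $\Phi$,
\begin{itemize}
\item a source with rational probabilities, a rational number $B$, and an integer
$L$ in unary;
\item a set of {\em restricted} words, and for each restricted word $x_i$ an
integer $a_i$ with $1\leq a_i\leq L-g$.
\end{itemize}
Give each restricted word any list in which $a_i$ and $a_i+g$ are consecutive
elements, and leave the other words free. Then an admissible code of expected
length at most $B$ exists if and only if $\Phi$ is satisfiable. The same holds if
all lists are cut off at $L$.
\end{theorem}
\begin{proof}
Let $g_0(N)=W(N)+3$, and apply Lemmas~\ref{lem.program} and \ref{lem.sum}. Write
the $i$th item as $(D^{\gamma_i}-1)D^{e_i}$ with $\gamma_i\in\{1,g\}$. Let $L$ be
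the least integer with
\[
D^L>K+\sum_iD^{e_i+\gamma_i}.
\]
For the $i$th item create a word $x_i$ with
\[
a_i=L-e_i-\gamma_i\geq1,\qquad p_i=\lambda\,\mu(a_i,a_i+\gamma_i).
\]
This word is restricted if $\gamma_i=g$, and free if $\gamma_i=1$. Next, the
integer $P=D^L-K-\sum_iD^{e_i}$ satisfies $0<P<D^L$. Write
$P=\sum_{0\leq e<L}P_eD^e$ in base $D$, and for each $e$ create $P_e$ free
{\em filler} words with probability $\lambda\,\mu(L-e-1,L-e+1)$. Choose $\lambda$
so that the probabilities sum to $1$.

By Lemma~\ref{lem.steer}, the word of item $i$ has exactly two preferred lengths,
the short length $L-e_i-\gamma_i$ and the long length $L-e_i$. A filler for
position $e$ has the single preferred length $L-e$. This is so for all lists
allowed in the theorem, whether or not they are cut off. Thus $H_\lambda$ does not
depend on the choice of lists, and we put $B=H_\lambda$.

Give every word a preferred length, and let $J$ be the set of items whose words
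are short. The Kraft sum, multiplied by $D^L$, is
\[
P+\sum_iD^{e_i}+\sum_{i\in J}(D^{\gamma_i}-1)D^{e_i}
=D^L-K+\sum_{i\in J}(D^{\gamma_i}-1)D^{e_i}.
\]
So the Kraft sum is $1$ exactly if the items in $J$ sum to $K$. By
Lemma~\ref{lem.bound}, an admissible code of expected length at most $B$ exists
if and only if there is such a $J$, that is, if and only if $\Phi$ is
satisfiable.

Finally, $L=O(gm)$, and there are $O(Wm+L)$ words. Each value of $\mu$ that we
use becomes an integer of $O(L)$ digits after multiplication by $2gD^{L+1}$.
Hence the construction takes polynomial time.
\end{proof}

\subsection{Classification}

The Strong Exponential Time Hypothesis \cite{IP01} states that for every
$\delta>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be solved
in time $O(2^{(1-\delta)N})$. It implies that the base in Theorem~\ref{th.code}
is the best possible.

\begin{corollary}\label{cor.seth}
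Fix one of the three kinds of restriction
\[
l_i\in\{c_i,c_i+g\},\qquad l_i\equiv c_i\pmod g,\qquad
l_i\notin\{c_i+1,\ldots,c_i+g-1\},
\]
where $g$ and the $c_i$ are part of the input. Let every word be free or carry a
restriction of this kind. Then it is NP-complete to decide whether some
admissible code has expected length at most a given bound. Under the Strong
Exponential Time Hypothesis there is no $\epsilon\in(0,1]$ for which this can be
decided in time $(D-\epsilon)^g$ times a polynomial in the size of the input.
\end{corollary}
\begin{proof}
The lengths serve as a certificate. For hardness apply Theorem~\ref{th.hard} with
$g=g_0(N)$ and $c_i=a_i$. We have $(D-\epsilon)^{g_0(N)}=2^{(\theta+o(1))N}$ with
$\theta=\log_D(D-\epsilon)<1$. An algorithm as described would therefore solve
$k$-SAT in time $2^{(\theta+o(1))N}$ for every $k$.
\end{proof}

\begin{corollary}\label{cor.fj}
Given nondecreasing integer-valued functions $f_1,\ldots,f_n$ on
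$\{0,\ldots,n-1\}$, it is NP-hard to find a full binary tree with $n$ labeled
leaves whose depths $l_i$ minimize $\sum_if_i(l_i)$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{th.hard} with $D=2$, $g=g_0(N)$, and the lists
$\{l\geq1:l\equiv a_i\pmod g\}$, cutting no list off. Lemma~\ref{lem.ip} gives
nondecreasing functions on $\{0,\ldots,n-1\}$, which we scale to integers.
Contracting nodes with one child does not increase the cost. So the optimum of
\eqref{eq.ip} equals the optimum over full binary trees.
\end{proof}

Now let $\Gamma$ be any family of sets of integers. In the {\em $\Gamma$-coding
problem} every word is either free or subject to a restriction $l_i-c_i\in S$,
where the integer $c_i$ and the set $S\in\Gamma$ may depend on the word. The
problem of \cite{LV06} is the case $\Gamma=\{\{0\}\}$.

\begin{theorem}\label{th.dich}
If the gaps of the members of $\Gamma$ are bounded by a constant, then the
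$\Gamma$-coding problem is solvable in polynomial time, and in $O(n^3)$ steps
once the lists have been read. Otherwise it is not solvable in polynomial time,
unless SAT has polynomial-size circuits for infinitely many input lengths.
\end{theorem}
\begin{proof}
Shifting a set and intersecting it with an interval creates no larger gap. So the
first part follows from Theorem~\ref{th.code}.

For the second part, suppose that there is a polynomial algorithm. For infinitely
many $g$, some $S\in\Gamma$ has consecutive elements $s$ and $s+g$. Put
$N=\lfloor g/2\rfloor$. A CNF formula of encoding length $N$ has at most $N$
variables, and $g\geq g_0(N)$ if $g$ is large. Apply Theorem~\ref{th.hard},
adding unused variables if necessary. Give the restricted word $x_i$ the
restriction $l_i-(a_i-s)\in S$, and cut all lists off at $L$. To write these
lists down we need only know which integers within distance $L$ of $s$ belong to
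$S$. Since $L$ is bounded by a polynomial in $N$, this takes polynomially many
bits, which can be built into a circuit for all formulas of length $N$. Composing
the reduction with the algorithm gives a circuit of size $N^{O(1)}$ that decides
SAT on this input length.
\end{proof}

\end{document}
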